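\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\textnormal{pr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\blasso}{\hat\beta_{\textnormal{lasso}}}
\newcommand{\bols}{\hat\beta_{\textnormal{lasso+ols}}}
\newcommand{\blpr}{\hat\beta_{\textnormal{LPR}}}
\newcommand{\bblasso}{\hat\beta^*_{\textnormal{rBlasso}}}
\newcommand{\bblpr}{\hat\beta^*_{\textnormal{rBLPR}}}

\begin{document}

\title{A Short Proof of the Validity of the\\
Bootstrap Lasso + Partial Ridge Method in\\
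High-dimensional Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals based on the lasso are difficult to justify when many
coefficients are small but not zero. Liu, Xu and Li showed that, under
cliff-weak-sparsity, a residual bootstrap consistently estimates the
distribution of a linear contrast of their lasso+partial ridge estimator, even
with exponentially many predictors. We give a short, self-contained proof of
this theorem that rests on two observations. First, the lasso selects the
correct model throughout one deterministic ball, in a seminorm that least
squares refitting does not increase. The triangle inequality then places the
bootstrap response in the same ball as the observed response. Second, the
bootstrap errors are controlled by one average of exponential moments, which
Markov's inequality bounds. No sup-norm bound on the random error of the
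refitted coefficients or fitted values is needed. The proof also recovers both
selection theorems of Liu, Xu and Li, with their exponential rates, and shows
that their requirement $s^2/n\to0$ can be dropped under hard sparsity.

\medskip
\noindent\textit{Key words and phrases:} Cliff-weak-sparsity,
High-dimensional inference, Lasso+partial ridge, Residual bootstrap,
Sign consistency.
\end{abstract}

\section{Introduction}

Regression problems with more predictors than observations are now routine, and
the lasso \citep{Tibshirani1996} is a standard way to fit them. Attaching
confidence intervals to the fit is harder. Even in fixed dimension, the lasso
has a nonstandard limit law \citep{KnightFu2000}, which the ordinary residual
bootstrap can fail to reproduce \citep{Chatterjee2010}.

Two families of remedies are relevant here. The first removes the bias of the
lasso \citep{Zhang2014,vandeGeer2014,JM2014}, and may then bootstrap the
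corrected estimator \citep{Dezeure2017}. The second builds the bootstrap on an
estimator that identifies the model, such as a thresholded lasso
\citep{Chatterjee2011}, the adaptive lasso \citep{Chatterjee2013}, or the lasso
followed by least squares \citep{LiuYu2013}. These last results need the nonzero
coefficients to be much larger than $n^{-1/2}$. \citet{LXL2020}, hereafter LXL,
allowed a further group of coefficients much smaller than $n^{-1/2}$. They
introduced the lasso+partial ridge (LPR) estimator, and their main result,
Theorem 3, states that its residual bootstrap version (rBLPR) is consistent.

The only proof of that theorem known to us is the original one. Most of its
length goes into showing that the lasso selects the large coefficients, first
from the data and then from a bootstrap sample. For the second step, LXL check
that the hypotheses of the first step hold again with the estimated coefficients
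and resampled residuals in place of the true coefficients and errors. This takes
a sup-norm error bound for the lasso+ols coefficients, a bound on the largest
error among the $n$ fitted values, and a bound on the empirical tail function of
the residuals that is uniform in the threshold. The tail function is split into
three terms, and for two of them the reader is referred to \citet{LiuYu2013}.

We avoid these three bounds, but keep several known ingredients. We certify the
lasso solution by the primal-dual argument of \citet{ZhaoYu2006} and
\citet{Wainwright2009}, as LXL do. We regard the selection event as a region in
the space of responses, following \citet{Lee2016}; our seminorm is formed from
the constraints of their selection polyhedron. The related fact that the lasso
can select a deterministic set with high probability is used by \citet{Bach2009}
and \citet{Zhao2021}. Comparing residuals with errors in mean square goes back to
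\citet{Freedman1981} and \citet{BickelFreedman1983}; see \citet{Lopes2014} for
ridge regression. Our last step, which applies a central limit theorem to the
solution of the partial ridge normal equations, is that of LXL.

\textbf{Our contributions} are the following.

First, we obtain both selection results from one deterministic statement. We
define a seminorm $N$ such that the lasso has the correct signs whenever the
response lies in a fixed $N$-ball, and such that $N(Pw)\le N(w)$, where $P$ is
the least squares projection onto the correct model. The bootstrap response is
the projected response plus noise, so it stays in the ball. The conditions on
the coefficients never have to be checked a second time.

Second, we reduce the tail analysis of the residuals to Markov's inequality.
Each residual from the correct model is a bounded constant plus a linear form in
the errors of norm at most one. The average of their exponential moments is
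therefore bounded, whatever their dependence. This one average gives both the
bootstrap selection probability and Lyapunov's condition.

Third, the proof uses fewer hypotheses than the theorem lists
(Remark~\ref{rem:weaker}). Apart from elementary inequalities, the only result
it quotes is Lyapunov's central limit theorem.

Section 2 fixes the model and the estimators, Section 3 states the conditions
and theorems, and Section 4 concludes. The Appendix gives the complete proofs.

\section{Framework and definitions}

\subsection{Overview and background}

We use the notation of LXL. The observations follow
\[
Y=X\beta^0+\epsilon ,
\]
where $\epsilon_1,\dots,\epsilon_n$ are independent and identically distributed
(i.i.d.) with mean zero and variance $\sigma^2>0$. The $n\times p$ matrix $X$
has rows $x_i^\T$ and columns $X_j$. It is deterministic; if it is random and
independent of $\epsilon$, all statements are conditional on it. The design, the
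coefficients, and the tuning parameters $\lambda_1,\lambda_2>0$ depend on $n$,
whereas ``constants'' do not. Limits are taken as $n\to\infty$.

Let $S=\{1,\dots,s\}$ index the large coefficients. The remaining coefficients
$\beta^0_{S^c}$ are small but need not vanish, and we denote their total effect
by
\[
r=X_{S^c}\beta^0_{S^c},\qquad\text{so that}\qquad Y=X_S\beta^0_S+r+\epsilon .
\]
Partition $C=X^\T X/n$ according to $(S,S^c)$, and write
\[
C=\begin{pmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}\end{pmatrix},\qquad
C_{\lambda_2}=\begin{pmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}+\lambda_2I\end{pmatrix}.
\]
Let $P$ be the orthogonal projection onto the column space of $X_S$, and let
$z=\sign(\beta^0_S)$. Signs are taken entrywise, with $\sign(0)=0$. We write
$(a;b)$ for the vector in $\mathbb R^p$ that equals $a$ on $S$ and $b$ on $S^c$.

\subsection{The LPR estimator}

The lasso estimator is
\begin{equation}\label{eq:lasso}
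\blasso=\argmin_\beta\Big\{\frac1{2n}\|Y-X\beta\|_2^2+\lambda_1\|\beta\|_1\Big\}.
\end{equation}
Let $\hat S$ be its support. The LPR estimator refits all $p$ coefficients and
penalizes only those outside $\hat S$:
\begin{equation}\label{eq:lpr}
\blpr=\argmin_\beta\Big\{\frac1{2n}\|Y-X\beta\|_2^2
+\frac{\lambda_2}2\sum_{j\notin\hat S}\beta_j^2\Big\}.
\end{equation}
The lasso+ols estimator $\bols$ minimizes $\|Y-X\beta\|_2$ over vectors
supported on $\hat S$. When a minimizer is not unique, any measurable choice may
be made.

\subsection{The rBLPR method}

Subtract from the residuals $Y-X\bols$ their average, and draw
$\epsilon^*_1,\dots,\epsilon^*_n$ independently and uniformly from the $n$
resulting numbers. Set
\[
Y^*=X\bols+\epsilon^* .
\]
Carrying out both stages, \eqref{eq:lasso} and \eqref{eq:lpr}, on the response
$Y^*$ gives $\bblasso$ and $\bblpr$. We write $\pr^*$ and $E^*$ for probability
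and expectation given $\epsilon$.

\section{Theoretical results}

\subsection{Overview}

Theorems~\ref{thm:1} and \ref{thm:2} concern model selection from $Y$ and from
$Y^*$. Theorem~\ref{thm:3} is the main result. All three statements are due to
LXL, and we keep their numbering of both the theorems and the conditions.

\subsection{Model selection consistency of the lasso}

\begin{condition}\label{c:subg}
The errors are sub-Gaussian: $E\exp(\epsilon_1^2/K^2)\le2$ for a constant $K>0$.
\end{condition}

\begin{condition}\label{c:std}
Every column of $X$ sums to zero and satisfies $\|X_j\|_2^2=n$.
\end{condition}

\begin{condition}\label{c:eig}
All eigenvalues of $C_{11}$ are at least a constant $\Lambda>0$.
\end{condition}

\begin{condition}\label{c:dim}
$s=O(n^{c_1})$ and $p=O(e^{n^{c_2}})$, for constants $c_1,c_2>0$ with
$c_1+c_2<1$.
\end{condition}

\begin{condition}[Irrepresentable condition]\label{c:irr}
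$\|C_{21}C_{11}^{-1}z\|_\infty\le1-\eta$ for a constant $\eta\in(0,1]$.
\end{condition}

\begin{condition}[Cliff-weak-sparsity]\label{c:cliff}
For constants $c_3\in(c_1+c_2,1]$ and $M>0$,
\[
\min_{j\in S}|\beta^0_j|\ge Mn^{(c_3-1)/2},\qquad
\max_{j\notin S}|\beta^0_j|\le Mn^{-(1+c_1)/2}.
\]
\end{condition}

\begin{condition}\label{c:tune}
$\lambda_1\propto n^{(c_4-1)/2}$ for a constant $c_4\in(c_2,c_3-c_1)$, and
$\lambda_2\propto n^{-1}$.
\end{condition}

\begin{condition}\label{c:small}
The small coefficients satisfy
\[
\sqrt n\,\|C_{11}^{-1}C_{12}\beta^0_{S^c}\|_\infty=O(1),\qquad
\sqrt n\,\|(C_{22}-C_{21}C_{11}^{-1}C_{12})\beta^0_{S^c}\|_\infty=o(n^{c_4/2}).
\]
\end{condition}

\begin{theorem}\label{thm:1}
If Conditions \ref{c:subg}--\ref{c:small} hold, then
\[
\pr\{\sign(\blasso)=(z;0)\}=1-o(e^{-n^{c_2}}).
\]
\end{theorem}

\subsection{Weak convergence of the rBLPR method}

\begin{condition}\label{c:s}
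$s^2/n\to0$.
\end{condition}

\begin{condition}\label{c:rows}
The rows $x_{i,S}^\T$ of $X_S$ satisfy $\max_i\|x_{i,S}\|_2^2=o(\sqrt n)$, and
$\|r\|_\infty<D$ for a constant $D$.
\end{condition}

\begin{theorem}\label{thm:2}
If Conditions \ref{c:subg}--\ref{c:rows} hold, then
\[
\pr^*\{\sign(\bblasso)=(z;0)\}=1-o_p(e^{-n^{c_2}}).
\]
\end{theorem}

By Condition~\ref{c:eig}, the quadratic form
$\beta^\T C_{\lambda_2}\beta=\|X\beta\|_2^2/n+\lambda_2\|\beta_{S^c}\|_2^2$
vanishes only at $\beta=0$, so $C_{\lambda_2}$ is invertible. For a
deterministic unit vector $u\in\mathbb R^p$, put
\[
v=n^{-1/2}XC_{\lambda_2}^{-1}u,\qquad
\delta_n=n^{-1/2}u^\T C_{\lambda_2}^{-1}(0;\beta^0_{S^c}).
\]
Note that $\|v\|_2^2=u^\T C_{\lambda_2}^{-1}CC_{\lambda_2}^{-1}u$ and
$\|r\|_2^2/n=(\beta^0_{S^c})^\T C_{22}\beta^0_{S^c}$.

\begin{condition}\label{c:u}
The limit $\sigma_1^2=\lim\sigma^2\|v\|_2^2$ exists and is finite, and each of
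$\|r\|_2^2/n$, $\|v\|_\infty$, and $\delta_n$ tends to zero.
\end{condition}

\begin{theorem}\label{thm:3}
Let $U=v^\T\epsilon$ and $U^*=v^\T\epsilon^*$. If Conditions
\ref{c:subg}--\ref{c:u} hold, then
\[
\sqrt n\,u^\T(\blpr-\beta^0)=U+o_p(1),\qquad
\sqrt n\,u^\T(\bblpr-\bols)=U^*+o_p(1).
\]
The law of $U$ converges weakly to $N(0,\sigma_1^2)$, and the conditional law of
$U^*$ given $\epsilon$ converges weakly to the same limit in probability.
\end{theorem}

The last assertion has its usual meaning: for every bounded continuous $f$,
$E^*f(U^*)\to_p Ef(Z)$, where $Z\sim N(0,\sigma_1^2)$. The case $\sigma_1=0$ is
included.

\begin{remark}\label{rem:weaker}
The proofs do not use the second half of Condition~\ref{c:cliff}. They use
Conditions \ref{c:s} and \ref{c:rows} only to obtain
\begin{equation}\label{eq:bounded}
\|(I-P)r\|_\infty=O(1),
\end{equation}
which can therefore replace both. Under hard sparsity $r=0$, so the two
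conditions can be deleted, and Condition~\ref{c:dim} permits any exponent
$c_1<1$. This agrees with the theory for least squares without selection, where
the bootstrap of a single contrast is valid with $o(n)$ parameters
\citep{BickelFreedman1983}.
\end{remark}

\begin{remark}\label{rem:reading}
We state two conditions in the form in which the proofs of LXL use them. In
Condition~\ref{c:irr}, their ``constant vector'' $\eta$ is a margin that does not
shrink with $n$, as in their Proposition 1. In Condition~\ref{c:u}, they write
that the maximum of the three quantities is $o(1)$, with no absolute value on
$\delta_n$, but their proof uses $\delta_n\to0$. No generality is lost by
requiring this. Given the other conditions, identity \eqref{eq:linear} shows
that $\delta_n\to0$ is necessary for the conclusion, and Section A2 shows that
the one-sided version is not enough.
\end{remark}

\section{Conclusion and future work}

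The rBLPR method is valid because, with probability tending to one, the observed
and bootstrap responses lie in one ball, on which the LPR estimator is a fixed
linear map. What remains is a central limit theorem for a weighted sum. The
argument relies on the two samples having the same design matrix. It does not
cover the paired bootstrap, whose analysis LXL left open, because resampling the
rows changes both the ball and the linear map.

\appendix
\section*{Organization of the Appendix}

Section A1 proves the three theorems, followed by the standard sub-Gaussian
lemma that they use. Section A2 gives the example mentioned in
Remark~\ref{rem:reading}; it plays no part in the proofs.

\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:1}}

For $w\in\mathbb R^n$, define the seminorm
\[
N(w)=\max\{\|A_1w\|_\infty,\|A_2w\|_\infty\},\qquad
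A_1=(\Lambda/n)^{1/2}C_{11}^{-1}X_S^\T,\quad
A_2=n^{-1/2}X_{S^c}^\T(I-P),
\]
and the radius $\tau=\eta\sqrt n\,\lambda_1\propto n^{c_4/2}$. Recall that
$P=X_SC_{11}^{-1}X_S^\T/n$. The seminorm has three properties.
\begin{itemize}
\item[(N1)] The $p$ rows of $A_1$ and $A_2$ have Euclidean norm at most one,
because $A_1A_1^\T=\Lambda C_{11}^{-1}$ and $\|(I-P)X_j\|_2\le\sqrt n$.
\item[(N2)] $N(Pw)\le N(w)$, because $A_1P=A_1$ and $A_2P=0$.
\item[(N3)] $N(r)=o(\tau)$, because $\Lambda^{-1/2}\|A_1r\|_\infty$ and
$\|A_2r\|_\infty$ are the two quantities in Condition~\ref{c:small}.
\end{itemize}

\begin{proposition}\label{prop:ball}
Under Conditions \ref{c:eig}--\ref{c:tune}, the following holds for all large
$n$. For every $w$ with $N(w)<\tau$, the lasso with response $y=X_S\beta^0_S+w$
has a unique solution, and its sign vector is $(z;0)$.
\end{proposition}

\begin{proof}
Define $b$ by $b_S=\beta^0_S+C_{11}^{-1}(X_S^\T w/n-\lambda_1z)$ and
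$b_{S^c}=0$. Since $\|A_1w\|_\infty<\tau$ and $c_1+c_4<c_3$,
\[
\|b_S-\beta^0_S\|_\infty\le\lambda_1\big(\eta/\sqrt\Lambda+\sqrt s/\Lambda\big)
=O(n^{(c_1+c_4-1)/2})=o(n^{(c_3-1)/2}).
\]
By Condition~\ref{c:cliff}, $\sign(b)=(z;0)$ for all large $n$, uniformly in $w$.
Let $g=X^\T(y-Xb)/(n\lambda_1)$. From
$y-Xb=(I-P)w+\lambda_1X_SC_{11}^{-1}z$, we get
\[
g_S=z,\qquad
\|g_{S^c}\|_\infty=\big\|\eta A_2w/\tau+C_{21}C_{11}^{-1}z\big\|_\infty
<\eta+(1-\eta)=1 .
\]
In particular, $g^\T b=\|b\|_1$. Expanding the square shows that the lasso
objective at any $\beta$, minus its value at $b$, equals
\[
\frac1{2n}\|X(\beta-b)\|_2^2+\lambda_1(\|\beta\|_1-g^\T\beta).
\]
Both terms are nonnegative. The second vanishes only if $\beta_{S^c}=0$, and
then the first vanishes only if $\beta_S=b_S$.
\end{proof}

The next lemma is standard \citep[see, e.g.,][Chapter 2]{Vershynin2018}. We
prove it in Section~\ref{sec:lemma}, because we need the dependence on $B$.

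\begin{lemma}\label{lem:subg}
Let $\xi_1,\dots,\xi_n$ be independent with mean zero and
$E\exp(\xi_i^2/L^2)\le B$. If $\|a\|_2\le1$ and $x\ge0$, then
\[
\pr(|a^\T\xi|\ge x)\le2\exp\Big(-\frac{x^2}{4BL^2}\Big),\qquad
E\exp\Big\{\frac{(a^\T\xi)^2}{8BL^2}\Big\}\le3 .
\]
\end{lemma}

For such a vector $\xi$, (N1) and a union bound give
\begin{equation}\label{eq:max}
\pr\{N(\xi)\ge x\}\le2p\exp\{-x^2/(4BL^2)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
From now on $n$ is large. Consider the event
\[
\cE=\{N(r+\epsilon)<\tau/2\}.
\]
On $\cE$, Proposition~\ref{prop:ball} gives $\sign(\blasso)=(z;0)$. By (N3),
\eqref{eq:max}, and $c_4>c_2$,
\[
\pr(\cE^c)\le\pr\{N(\epsilon)\ge\tau/4\}
\le2p\exp\{-\tau^2/(128K^2)\}=o(e^{-n^{c_2}}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

Let $Q=I-P-\mathbf 1\mathbf 1^\T/n$. The columns of $X$ are orthogonal to
$\mathbf 1$, so $Q$ is an orthogonal projection, $I-Q$ has rank $s+1$, and
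$Qr=(I-P)r$. On the whole sample space, define
\[
\zeta=Qr+Q\epsilon .
\]
On $\cE$ we have $X\bols=PY$, and $\zeta$ is the vector of centered residuals.

\begin{lemma}\label{lem:resid}
Let $L_*^2=32K^2$ and $B^*=E^*\exp\{(\epsilon^*_1)^2/L_*^2\}$. Under Conditions
\ref{c:subg}--\ref{c:rows}, $B^*=O_p(1)$.
\end{lemma}

\begin{proof}
Since $Pr=X_SC_{11}^{-1}C_{12}\beta^0_{S^c}$, the Cauchy--Schwarz inequality and
Conditions \ref{c:small}--\ref{c:rows} give
\[
\|Qr\|_\infty\le D+\max_i\|x_{i,S}\|_2\,\sqrt s\;O(n^{-1/2})=D+o(1),
\]
which proves \eqref{eq:bounded}. The rows of $Q$ have norm at most one, so
Lemma~\ref{lem:subg} gives $E\exp\{(Q\epsilon)_i^2/(16K^2)\}\le3$. Using
$\zeta_i^2\le2(Qr)_i^2+2(Q\epsilon)_i^2$, we obtain
\[
E\Big\{\frac1n\sum_{i=1}^n\exp(\zeta_i^2/L_*^2)\Big\}
\le3\exp\{\|Qr\|_\infty^2/(16K^2)\}=O(1).
\]
By Markov's inequality, the average on the left is $O_p(1)$. It equals $B^*$ on
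$\cE$, and $\pr(\cE)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
On $\cE$, we have $Y^*-X_S\beta^0_S=P(r+\epsilon)+\epsilon^*$. Hence, by (N2),
\[
N(Y^*-X_S\beta^0_S)\le N(r+\epsilon)+N(\epsilon^*)<\tau/2+N(\epsilon^*).
\]
Given $\epsilon$, the $\epsilon_i^*$ are i.i.d.\ with mean zero. Thus, on $\cE$,
Proposition~\ref{prop:ball} and \eqref{eq:max} yield
\[
\pr^*\{\sign(\bblasso)\ne(z;0)\}\le\pr^*\{N(\epsilon^*)\ge\tau/2\}
\le2p\exp\{-\tau^2/(16B^*L_*^2)\}.
\]
The right side is $o_p(e^{-n^{c_2}})$, because $B^*=O_p(1)$ and $c_4>c_2$. As
$\pr(\cE)\to1$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

We use Lyapunov's theorem in the following form, a special case of
\citet[Proposition 2.27]{vanderVaart1998}. For each $n$, let
$Z_{n1},\dots,Z_{nn}$ be independent with mean zero. If
$\sum_iEZ_{ni}^2\to\sigma_1^2\in[0,\infty)$ and $\sum_iE|Z_{ni}|^3\to0$, then
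$\sum_iZ_{ni}$ converges in distribution to $N(0,\sigma_1^2)$.

\begin{proof}[Proof of Theorem \ref{thm:3}]
First, we derive the two expansions. Suppose that the lasso selects $S$ from a
response $y=X\beta+\xi$. The partial ridge fit is then
$\hat\beta=C_{\lambda_2}^{-1}X^\T y/n$. Since
$C\beta=C_{\lambda_2}\beta-\lambda_2(0;\beta_{S^c})$,
\begin{equation}\label{eq:linear}
\sqrt n\,u^\T(\hat\beta-\beta)
=v^\T\xi-\sqrt n\,\lambda_2\,u^\T C_{\lambda_2}^{-1}(0;\beta_{S^c}).
\end{equation}
For $(\beta,\xi)=(\beta^0,\epsilon)$, the right side is
$U-n\lambda_2\delta_n=U+o(1)$. For $(\beta,\xi)=(\bols,\epsilon^*)$, it is
exactly $U^*$ on $\cE$. Theorems~\ref{thm:1} and \ref{thm:2} now give both
expansions. In fact, the second remainder is zero with conditional probability
$1-o_p(1)$, and hence with unconditional probability $1-o(1)$.

Second, we show that $\sigma_*^2=E^*(\epsilon_1^*)^2\to_p\sigma^2$. The two
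terms in $\zeta-\epsilon=Qr-(I-Q)\epsilon$ are orthogonal, so
\[
E\|\zeta-\epsilon\|_2^2\le\|r\|_2^2+(s+1)\sigma^2=o(n).
\]
Chebyshev's inequality gives $\|\epsilon\|_2^2/n\to_p\sigma^2$. By the triangle
inequality, $\|\zeta\|_2^2/n\to_p\sigma^2$ as well, and this quantity equals
$\sigma_*^2$ on $\cE$.

Third, we apply Lyapunov's theorem. If $E\exp(\xi_i^2/L^2)\le B$ for all $i$,
then $|x|^3\le e^{x^2}$ gives
\[
\sum_iE|v_i\xi_i|^3\le BL^3\|v\|_\infty\|v\|_2^2 .
\]
For $\xi=\epsilon$, this bound tends to zero and the variance
$\sigma^2\|v\|_2^2$ tends to $\sigma_1^2$, by Condition~\ref{c:u}. This settles
$U$. For $\xi=\epsilon^*$, given $\epsilon$, Lemma~\ref{lem:resid} and the second
step show that
\[
B^*L_*^3\|v\|_\infty\|v\|_2^2\to_p0,\qquad \sigma_*^2\|v\|_2^2\to_p\sigma_1^2 .
\]
Every subsequence has a further subsequence along which both limits hold almost
surely. Along it, by Lyapunov's theorem, the conditional law of $U^*$ converges
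weakly to $N(0,\sigma_1^2)$ almost surely. This proves convergence in
probability along the full sequence.
\end{proof}

\subsection{Proof of Lemma \ref{lem:subg}}\label{sec:lemma}

\begin{proof}
By scaling, take $L=1$, and note that $B\ge1$. The inequalities
$e^y\le1+y+y^2e^{|y|}/2$, $|t\xi_i|\le(t^2+\xi_i^2)/2$, and
$\xi_i^2\le e^{\xi_i^2/2}$ give, for every real $t$,
\[
Ee^{t\xi_i}\le1+\tfrac12Bt^2e^{t^2/2}\le e^{(B+1)t^2/2}\le e^{Bt^2}.
\]
By independence, $E\exp(ta^\T\xi)\le e^{Bt^2}$. Markov's inequality with
$t=\pm x/(2B)$ gives the tail bound. That bound says that
$W=\exp\{(a^\T\xi)^2/(8B)\}$ satisfies $\pr(W\ge y)\le2y^{-2}$ for $y\ge1$.
Hence $EW\le1+\int_1^\infty2y^{-2}\,dy=3$.
\end{proof}

\section{Example related to Condition 11}

We show that Theorem~\ref{thm:3} fails if $\delta_n\to0$ is weakened to
$\limsup\delta_n\le0$. Take standard normal errors, $n\ge3$, $s=1$, $p=2n+1$,
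and $u=(1;0)$. Let $V_1$ and $V_2$ have entries $\sqrt2\cos(2\pi i/n)$ and
$\sqrt2\sin(2\pi i/n)$, for $i=1,\dots,n$. These two vectors are orthogonal and
standardized. Put
\[
X_1=V_1,\quad\beta^0_1=1;\qquad
X_j=\{V_1+(-1)^j\sqrt3\,V_2\}/2,\quad\beta^0_j=n^{-3/2}\quad(2\le j\le p).
\]
Then $C_{11}=1$, every entry of $C_{21}$ is $1/2$, and $r=n^{-1/2}V_1$.
Conditions \ref{c:subg}--\ref{c:rows} hold with $c_1=c_2=1/4$, $c_3=1$,
$c_4=1/2$, $\lambda_1=n^{-1/4}$, and $\lambda_2=1/n$.

The vector $h=(1+n^2/2;\,-(n/2)\mathbf 1)$ satisfies $Xh=V_1$, and therefore
$C_{\lambda_2}h=u$. It follows that $v=n^{-1/2}V_1$, $\sigma_1=1$, and
$\delta_n=-1$. Thus $\max\{\|r\|_2^2/n,\|v\|_\infty,\delta_n\}\to0$. However, by
Theorem~\ref{thm:1} and \eqref{eq:linear}, $\sqrt n\,u^\T(\blpr-\beta^0)$
converges in distribution to $N(1,1)$.

\end{document}
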